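\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\allowdisplaybreaks

\title{KL-UCB based Bandit Algorithms for Markovian and i.i.d.\ Settings: A Counterexample and Short Proofs of Corrected Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Multi-armed Bandit (MAB) problems whose arms are rested two-state Markov chains. The main theorem of Roy, Shakkottai and Srikant states four logarithmic bounds on the expected regret of their algorithm, TV-KL-UCB. We show that this theorem is false. The expected regret is $n^{1-o(1)}$ whenever the transition probabilities of the best arm lie in $(0,1)$, and no other algorithm satisfies the four bounds either. We then give short proofs of two corrected statements. The first keeps the algorithm and the constants: the four asymptotic bounds hold along almost every sample path on which the best arm is not abandoned. The second keeps the expectation: a single likelihood based index has a logarithmic finite-time bound for all irreducible two-state arms, i.i.d.\ or not, and its leading constant is the best possible.
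\end{abstract}

\section{Introduction}
In a Multi-armed Bandit (MAB) problem \cite{lai85}, a player repeatedly selects one of several arms and tries to earn nearly as much as the best arm would pay. In the \emph{rested} Markovian version \cite{avw87,tekin10}, each arm is a Markov chain that moves only when it is played. A two-state arm has two unknown parameters, whereas an i.i.d.\ Bernoulli arm has one. It is natural to ask whether a single algorithm can handle all two-state arms and still be optimal when the arms happen to be i.i.d.

Roy, Shakkottai and Srikant \cite{rss} propose TV-KL-UCB for this purpose. It tests each arm for independence and selects a Kullback-Leibler Upper Confidence Bound (KL-UCB) index accordingly. Their main result \cite[Theorem~1]{rss} bounds its expected regret in four cases. (Our references to \cite{rss} are to the arXiv text.) We set out to simplify the proof of that theorem. \emph{We do not prove it as stated, because it is false.} We prove the following instead.

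1. \textbf{Failure of the Stated Bounds}: TV-KL-UCB has nearly linear expected regret in all four cases (Theorem~\ref{th:false}). Changing the algorithm does not help, since each of the four constants can lie below the lower bound by an arbitrarily large factor (Theorem~\ref{th:compare}).

2. \textbf{Sample Path Upper Bound}: The four asymptotic bounds hold for the random pseudo-regret of TV-KL-UCB, provided that the best arm is played infinitely often (Theorem~\ref{th:path}). A little forced exploration removes this proviso. One argument, based on the law of large numbers, covers all four cases.

3. \textbf{Optimal Upper Bound on Expected Regret}: We replace the test and the three indices of TV-KL-UCB by one index. The resulting finite-time bound asymptotically matches the lower bound on every instance (Theorem~\ref{th:mix}). Matching bounds for this model are left as an open problem in \cite{rss}.

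\textbf{Related Work:}
For i.i.d.\ rewards, the logarithmic lower bound is derived in \cite{lai85} and extended to multi-parameter models in \cite{bk96}. KL-UCB attains it for Bernoulli arms \cite{gc11}. For rested arms from a one-parameter family of chains, optimal policies are given in \cite{avw87,moulos20}. The sample mean policy of \cite{tekin10} needs no such family, but is optimal only in order. Asymptotically efficient rules for controlled Markov chains are constructed in \cite{gl97} under compactness and uniform recurrence assumptions. Sample path regret, which can be much smaller than the lower bound on expected regret, is studied in \cite{ck15}. The effect of rare underestimation of the best arm on KL-UCB type policies is studied in \cite{fg21}.

Confidence sets based on likelihood mixtures go back to \cite{robbins70,lai76}, and mixture martingales are a familiar tool in optimistic bandit algorithms \cite{aps11,kirschner25}. Optimal regret is approached through e-values in \cite{evalues26}. Technically, the closest work to Theorem~\ref{th:mix} is \cite{sethi26}, which gives an optimal sequential test for a Markov chain. Its statistic and threshold are essentially those of our confidence set, and its complexity is the same kind of infimum of KL rates.

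\textbf{Our Contributions:}
We know of no earlier report of the error in \cite{rss}. The tools behind our positive results are borrowed: the change of measure of \cite{lai85,bk96}, sample path reasoning as in \cite{ck15,fg21}, the mixture of \cite{robbins70}, and the usual counting argument for optimistic policies \cite{gc11,ls20}. The proof of Theorem~\ref{th:mix} is short because a negative log-likelihood is a nonnegative combination of transition counts. Controlling the four counts up to a factor $1\pm\epsilon$ therefore controls all competing chains at once. We need neither the method of types and case analysis of \cite{rss}, nor the Perron--Frobenius theory of \cite{moulos20}, nor the continuity analysis of \cite{sethi26}. No result of \cite{rss} is used.

\section{Problem Formulation \& Preliminaries}
There are $K\ge2$ arms. Arm $i$ is a Markov chain $X^i_0,X^i_1,\ldots$ on $\{0,1\}$ with an arbitrary fixed initial state, and the chains are independent. The $s$th play of arm $i$ pays $X^i_{s-1}$ and moves the arm to $X^i_s$. The player sees the current states. Let $A_t$ be the arm played in round $t$. Let $T_i(n)$ count the plays of arm $i$ in the first $n$ rounds, and let $T_{i,x}(n)$ count those made in state $x$.

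We write $M=(a,b)$ for the transition matrix with $M(0,1)=a$ and $M(1,0)=b$. Its stationary mean is $\mu(M)=a/(a+b)$. Arm $i$ has an irreducible matrix $M_i=(p_i,q_i)\in(0,1]^2$; in the notation of \cite{rss}, $p_i=p^i_{01}$ and $q_i=p^i_{10}$. Put
\[
\mu_i=\mu(M_i),\qquad \pi_i(1)=\mu_i,\qquad \pi_i(0)=1-\mu_i,\qquad \sigma_i=p_i+q_i .
\]
The arm is \emph{i.i.d.}\ if $\sigma_i=1$ and \emph{truly Markovian} otherwise. In every instance the best arm is assumed to be unique. For the analysis we label it $1$ and set $\Delta_i=\mu_1-\mu_i$. The regret and the (random) pseudo-regret are
\[
R_n=n\mu_1-\sum_i\E\,T_{i,1}(n),\qquad \bar R_n=\sum_i\Delta_iT_i(n).
\]

Let $D(x\|y)$ be the KL divergence between Bernoulli laws, with the conventions $D(x\|y)=\infty$ for $y>1$ and $1/\infty=0$. For $i\ne1$, define
\[
I(M_i\|M)=\pi_i(0)D(p_i\|a)+\pi_i(1)D(q_i\|b),\qquad
I_i^*=\inf\{I(M_i\|M):M\in(0,1)^2,\ \mu(M)>\mu_1\}.
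\]
The matrices in this infimum are bounded away from $M_i$. Hence $0<I_i^*<\infty$, by Pinsker's inequality $D(x\|y)\ge2(x-y)^2$.

A policy is \emph{uniformly good} if $R_n=o(n^\beta)$ on every instance for every $\beta>0$. The next two propositions are of a standard kind \cite{avw87,bk96}, and we prove them in Appendix~\ref{app:lb}.

\begin{proposition}\label{pr:wald}
For every policy, $|\E\,T_{i,x}(n)-\pi_i(x)\E\,T_i(n)|\le1/\sigma_i$. Consequently, $|R_n-\E\bar R_n|\le\sum_i1/\sigma_i$.
\end{proposition}

\begin{proposition}\label{pr:lb}
Every uniformly good policy satisfies $\liminf_{n}R_n/\log n\ge\sum_{i\ne1}\Delta_i/I_i^*$.
\end{proposition}

When one arm is under discussion, we drop its label. After $s$ plays, let $N_{xy}$ be the number of its transitions from $x$ to $y$, and let $N_x=N_{x0}+N_{x1}$. The empirical estimates are
\[
\hat p=N_{01}/N_0,\qquad \hat q=N_{10}/N_1,\qquad \hat\mu=N_1/s .
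\]
As in \cite[Section~IV]{rss}, an estimate based on no data equals $1$. Thus $\hat p>0$ whenever the current state is $1$, and $\hat q>0$ whenever it is $0$. By the law of large numbers for finite irreducible chains,
\begin{equation}\label{eq:lln}
(\hat p,\hat q,\hat\mu)\to(p_i,q_i,\mu_i)\quad\text{almost surely as }s\to\infty .
\end{equation}
We also use three textbook inequalities (see, e.g., \cite{ls20}).
\begin{itemize}
\item \emph{Ville:} a nonnegative supermartingale with $W_0=1$ satisfies $\Pb(\exists s:W_s\ge c)\le1/c$ for $c>0$.
\item \emph{Azuma--Hoeffding:} if $Z_0=0$ and each increment of the martingale $Z$ lies, given the past, in an interval of length $1$, then $\Pb(|Z_s|\ge z)\le2e^{-2z^2/s}$ for $z>0$.
\item \emph{Bretagnolle--Huber:} $\Pb(B)+\Pb'(B^c)\ge\frac12e^{-\mathrm{KL}(\Pb\|\Pb')}$ for any two laws $\Pb,\Pb'$ and any event $B$.
\end{itemize}

\section{TV-KL-UCB Algorithm \& Its Regret}
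\subsection{The Algorithm and the Stated Bounds}
Let $f(t)=1+t\log^2t$. TV-KL-UCB plays each arm once, and afterwards plays an arm of largest index $U_i(t)$. The index uses the estimates after $s=T_i(t-1)$ plays and the radius $\rho=\log f(t)/s$. It is one of
\begin{align*}
G_0&=\sup\{a/(a+\hat q):D(\hat p\|a)\le\rho\},\\
G_1&=\sup\{\hat p/(\hat p+b):D(\hat q\|b)\le\rho\},\\
G_2&=\sup\{u:D(\hat\mu\|u)\le\rho\},
\end{align*}
where $a,b,u$ range over $[0,1]$. If
\begin{equation}\label{eq:test}
|\hat p+\hat q-1|>(t-1)^{-1/4},
\end{equation}
then $U_i(t)=G_x$, where $x$ is the current state of the arm. Otherwise $U_i(t)=G_2$. Each $G_k$ is positive and nondecreasing in $\rho>0$ whenever the current state permits its use, and
\begin{equation}\label{eq:plug}
G_0,G_1\ge\hat p/(\hat p+\hat q),\qquad G_2\ge\hat\mu .
\end{equation}

For $i\ne1$ and $\mu_i<u<1$, put
\[
d_{i,0}(u)=D\Big(p_i\,\Big\|\,\frac{q_iu}{1-u}\Big),\qquad
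d_{i,1}(u)=D\Big(q_i\,\Big\|\,\frac{p_i(1-u)}{u}\Big),\qquad
d_{i,2}(u)=D(\mu_i\|u),
\]
and let $D_{i,k}=d_{i,k}(\mu_1)$. Since $\mu_1/(1-\mu_1)=p_1/q_1$, the asymptotic assertion of \cite[Theorem~1]{rss} reads
\begin{equation}\label{eq:claim}
\limsup_{n\to\infty}\frac{R_n}{\log n}\le\sum_{i\ne1}\Delta_ic_i,
\end{equation}
with the following constants.
\begin{center}
\begin{tabular}{c|l|l|l}
Case&Best arm&Other arms&$c_i$\\\hline
(a)&truly Markovian&truly Markovian&$2/D_{i,0}+2/D_{i,1}$\\
(b)&i.i.d.&truly Markovian&$1/D_{i,0}+1/D_{i,1}$\\
(c)&truly Markovian&i.i.d.&$2/D_{i,2}$\\
(d)&i.i.d.&i.i.d.&$1/D_{i,2}$
\end{tabular}
\end{center}
That theorem also states finite-time bounds, each of which is $O(\log n)$ once its free parameters are fixed.

\subsection{Regret Lower Bound}
We begin with a counterexample that can be checked by hand.

\begin{example}\label{ex:linear}
Let $M_1=(0.9,0.2)$ and $M_2=(1,0.5)$, so that $\mu_1=9/11$ and $\mu_2=2/3$. Start both arms in state $1$. With probability $1/10$, the first play moves arm 1 to state $0$ and leaves arm 2 in state $1$. Arm 1 then has $\hat p=\hat q=1$. Until it is played again, \eqref{eq:test} holds and its index is $G_0=1/2$, however large $t$ becomes.

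On the same event, arm 2 always has $\hat p=1$ and $\hat q<1$. Its rewards begin with $1,1$ and contain no two consecutive zeros, so $\hat\mu>1/2$. By \eqref{eq:plug}, its index always exceeds $1/2$. Thus arm 1 is never played again, and Proposition~\ref{pr:wald} gives $R_n\ge(n-1)/66-2$.
\end{example}

The failure is not confined to special parameters.

\begin{theorem}\label{th:false}
On every instance with $p_1<1$ and $q_1<1$, TV-KL-UCB satisfies
\[
\lim_{n\to\infty}\frac{\log R_n}{\log n}=1 .
\]
In particular, the finite-time and asymptotic bounds of \cite[Theorem~1]{rss} fail in each of the cases (a)--(d).
\end{theorem}

The proof is in Appendix~\ref{app:false}. Its key steps are as follows.
\begin{enumerate}
\item With probability at least $1/2$, the index of arm 2 stays above a positive constant forever.
\item With probability $n^{-O(\delta)}$, arm 1 has an early run of about $\delta\log n$ zeros followed by a one.
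\item Arm 1 is then in state $1$, where the index uses the tiny estimate $\hat p$ without any confidence bound. Its index stays $o(1)$ until round $n$.
\end{enumerate}

\begin{remark}
The gap in \cite{rss} lies in the use of its Propositions 3 and 4. They bound sums of error probabilities over the number of \emph{observations} of a chain, but are applied to sums over \emph{rounds}. An inaccurate estimate is counted once in the first sum. In the second, it is counted in every round until the arm is played again.
\end{remark}

\subsection{Sample Path Upper Bound}
The constants $c_i$ do bound the behavior of TV-KL-UCB along sample paths. Define
\[
\gamma_i=\begin{cases}1/\min(D_{i,0},D_{i,1})&\text{if arm $i$ is truly Markovian,}\\ 1/D_{i,2}&\text{if arm $i$ is i.i.d.}\end{cases}
\]
Then $\gamma_i\le c_i$ in all four cases. By \emph{guarded} TV-KL-UCB we mean the variant that sets $U_i(t)=\infty$ whenever $T_i(t-1)<\sqrt{\log t}$.

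\begin{theorem}\label{th:path}
Consider TV-KL-UCB, guarded or not, with any combination of i.i.d.\ and truly Markovian arms. Almost surely on the event $\{T_1(n)\to\infty\}$,
\[
\limsup_{n\to\infty}\frac{\bar R_n}{\log n}\le\sum_{i\ne1}\Delta_i\gamma_i .
\]
For the guarded algorithm, this event always has probability one. For the original algorithm, it has probability one if $\mu_i<1/2$ for all $i\ne1$.
\end{theorem}

The proof, in Appendix~\ref{app:path}, examines the last play of a suboptimal arm. Example~\ref{ex:linear} shows that the restriction to $\{T_1(n)\to\infty\}$ is needed. Both two-state scenarios simulated in \cite{rss} satisfy the hypothesis of Theorem~\ref{th:false} as well as the last hypothesis of Theorem~\ref{th:path}. In them, almost every run has logarithmic pseudo-regret, although the expected regret is nearly linear.

\section{MIX-KL-UCB Algorithm \& Regret Upper Bound}
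\subsection{Mixture KL-UCB Algorithm}
To control the expected regret, we let both transition probabilities vary together. For an arm that has been played $s$ times, the likelihood of $M=(a,b)$ and its uniform mixture are
\[
L_s(M)=\prod_{x,y}M(x,y)^{N_{xy}},\qquad
Q_s=\int_0^1\!\!\int_0^1L_s(a,b)\,da\,db=\prod_{x}\frac{N_{x0}!\,N_{x1}!}{(N_x+1)!}.
\]
A binomial probability is at most one, so $L_s(M)\le\prod_x\binom{N_x}{N_{x1}}^{-1}$. Therefore
\begin{equation}\label{eq:laplace}
L_s(M)\le(s+1)^2Q_s\qquad\text{for all }M\in[0,1]^2 .
\end{equation}

\begin{algorithm}[h]
\caption{Mixture KL-UCB (MIX-KL-UCB)}
\begin{algorithmic}[1]
\State In rounds $1,\ldots,K$, play the arms in turn.
\For{$t=K+1,K+2,\ldots$}
\State For each arm $i$, with $s=T_i(t-1)$, compute
\begin{equation}\label{eq:index}
U_i(t)=\sup\{\mu(M):M\in(0,1)^2,\ L_s(M)>Q_s/f(t)\}.
\end{equation}
\State Play an arm of largest index.
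\EndFor
\end{algorithmic}
\end{algorithm}

The set in \eqref{eq:index} is nonempty, because $Q_s$ is an average of $L_s$ and $f(t)>1$. It is the joint KL ball
\[
N_0D(\hat p\|a)+N_1D(\hat q\|b)<\log f(t)+\log\big(L_s(\hat p,\hat q)/Q_s\big),
\]
where the last term lies between $0$ and $2\log(s+1)$.

\subsection{Regret Upper Bound}
Let $w_i$ be the smallest positive number among the four stationary transition frequencies $\pi_i(x)M_i(x,y)$.

\begin{theorem}\label{th:mix}
For every instance, every $n\ge1$ and every $0<\epsilon<\min_{i\ne1}I_i^*/(I_i^*+4)$, MIX-KL-UCB satisfies
\[
R_n\le\sum_{i\ne1}\Delta_i\left(\frac{\log(f(n)/\epsilon^2)}{(1-\epsilon)I_i^*-4\epsilon}+\frac{130}{(\epsilon\sigma_iw_i)^2}+3\right)+\sum_i\frac1{\sigma_i}.
\]
Moreover, $\lim_{n}R_n/\log n=\sum_{i\ne1}\Delta_i/I_i^*$, which is the smallest value possible for a uniformly good policy.
\end{theorem}

The proof is in Appendix~\ref{app:mix}. It has three steps.
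\begin{enumerate}
\item By Ville's inequality, $U_1(t)>\mu_1$ except with probability $1/f(t)$.
\item The transition counts of arm $i$ are within a factor $1\pm\epsilon$ of their stationary values, except for a finite expected number of sample sizes $s$.
\item For such counts, $U_i(t)>\mu_1$ forces $s$ to be at most about $\log f(t)/I_i^*$.
\end{enumerate}

\subsection{Comparison with the Stated Bounds}
By Theorem~\ref{th:mix}, MIX-KL-UCB satisfies \eqref{eq:claim} on every instance on which any uniformly good policy does. The next theorem, proved in Appendix~\ref{app:compare}, shows that this cannot include all instances.

\begin{theorem}\label{th:compare}
(i) For each of the cases (a)--(d) and each $C<\infty$, there is a two-armed instance of that case with $1/I_2^*>Cc_2$. Hence no policy satisfies \eqref{eq:claim} in all four cases, even if its right side is multiplied by a fixed constant.

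(ii) If a suboptimal arm $i$ is i.i.d., then
\[
\mu_iD(\mu_i\|\mu_1)\le I_i^*<D(\mu_i\|\mu_1).
\]
Hence MIX-KL-UCB satisfies \eqref{eq:claim} in case (c) whenever all means are at least $1/2$, while every uniformly good policy violates \eqref{eq:claim} on every instance of case (d).
\end{theorem}

\section{Discussions \& Conclusions}
The bounds of \cite[Theorem~1]{rss} cannot hold in expectation, for TV-KL-UCB or for any other policy. One may keep the constants and pass to sample paths, as in Theorem~\ref{th:path}. Alternatively, one may keep the expectation and pass to the constants $1/I_i^*$, as in Theorem~\ref{th:mix}.

Theorem~\ref{th:compare} also answers the opening question in the negative. An arm that looks i.i.d.\ with a low mean may in fact be a better Markovian arm that changes state less often. Excluding this possibility takes strictly more samples than excluding a better i.i.d.\ arm, and no test for independence avoids that cost.

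\appendices
\section{Lower Bound for Uniformly Good Policies}\label{app:lb}
\begin{proof}[Proof of Proposition~\ref{pr:wald}]
When arm $i$ is played in state $x$, the expected change of its state is $p_i(1-x)-q_ix=\sigma_i(\mu_i-x)$. When it is not played, the change is zero. Summing over the rounds gives
\[
\E\big[X^i_{T_i(n)}-X^i_0\big]=\sigma_i\big(\mu_i\E\,T_i(n)-\E\,T_{i,1}(n)\big).
\]
The left side lies in $[-1,1]$. This proves the first assertion for $x=1$, and $T_{i,0}=T_i-T_{i,1}$ gives it for $x=0$. Summing over $i$ with $x=1$ gives the second assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:lb}]
We follow the method of \cite[Chapter~16]{ls20}. Fix $i\ne1$ and $M=(a,b)\in(0,1)^2$ with $\mu(M)>\mu_1$. Let $\Pb$ be the law of the first $n$ rounds, and let $\Pb'$ be their law when $M_i$ is replaced by $M$. The chain rule and Proposition~\ref{pr:wald} give
\[
\mathrm{KL}(\Pb\|\Pb')=\E\,T_{i,0}(n)\,D(p_i\|a)+\E\,T_{i,1}(n)\,D(q_i\|b)=I(M_i\|M)\,\E\,T_i(n)+O(1).
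\]
Let $B=\{T_i(n)>n/2\}$. Arm $i$ is suboptimal under $\Pb$ and is the unique best arm under $\Pb'$. By uniform goodness, Proposition~\ref{pr:wald} and Markov's inequality, $\Pb(B)+\Pb'(B^c)=o(n^{\beta-1})$ for every $\beta>0$. The Bretagnolle--Huber inequality then gives $\mathrm{KL}(\Pb\|\Pb')\ge(1-\beta)\log n$ for large $n$. Thus $\liminf_n\E\,T_i(n)/\log n\ge1/I(M_i\|M)$. Optimize over $M$, sum over $i$ with weights $\Delta_i$, and apply Proposition~\ref{pr:wald}.
\end{proof}

\section{Proof of Theorem \ref{th:false}}\label{app:false}
\emph{1) The index of arm 2 stays away from zero.}
Compute $G_2$ and $G_{X^2_s}$ from the first $s$ transitions of arm 2, with radius $1/s$, and let $V_s>0$ be the smaller of the two. By \eqref{eq:lln} and \eqref{eq:plug}, $\liminf_sV_s\ge\mu_2>0$ almost surely. So $V=\inf_{s\ge1}V_s$ is almost surely positive, and we may fix $v>0$ with $\Pb(V>v)\ge1/2$. Since $\log f(t)>1$ for $t\ge3$, we have $U_2(t)\ge V$ for all $t>K$. Note that $V$ depends only on the chain $X^2$.

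\emph{2) An unlucky start for arm 1.}
Fix $\delta>0$ and let $m=\lceil\delta\log n\rceil$. Let $E$ be the event
\[
(X^1_1,\ldots,X^1_{m+3})=(1,1,\underbrace{0,\ldots,0}_{m},1).
\]
With $\kappa=-\log(1-p_1)$ and a constant $c>0$ that does not depend on $n$,
\[
\Pb(E)=M_1(X_0^1,1)\,(1-q_1)\,q_1\,(1-p_1)^{m-1}p_1\ge c\,n^{-\kappa\delta}.
\]

\emph{3) Arm 1 is not played again by round $n$.}
Let $n$ be large. Suppose that $E$ occurs, $t\le n$ and $T_1(t-1)=m+3$. Then arm 1 is in state $1$, with $\hat p\le2/m$ and $\hat q\in\{1/3,1/2\}$. Since
\[
|\hat p+\hat q-1|\ge\tfrac12-\tfrac2m>m^{-1/4}\ge(t-1)^{-1/4},
\]
its index is $G_1$. The binary entropy is at most $\log2$, so every $b$ allowed in $G_1$ satisfies
\[
\tfrac13\log(1/b)-\log2\le D(\hat q\|b)\le\frac{\log f(n)}{m}\le\frac2\delta .
\]
Thus $b\ge e^{-6/\delta}/8$, and
\[
U_1(t)\le\frac{16e^{6/\delta}}{m}<v .
\]
How large $n$ must be for these inequalities depends only on $\delta$ and $v$.

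It follows that $T_1(n)\le m+3$ on $E\cap\{V>v\}$. The two events are independent, so Proposition~\ref{pr:wald} yields
\[
R_n\ge\frac c2\,n^{-\kappa\delta}(n-m-3)\min_{i\ne1}\Delta_i-\sum_i\frac1{\sigma_i}.
\]
Since $\delta>0$ is arbitrary and $R_n\le n$, the theorem follows.\qed

\begin{remark}
The proof does not depend on how ties are broken. It applies unchanged to the guarded algorithm, and to the test \eqref{eq:test} with $T_i(t-1)$ in place of $t-1$. If $s$ plays reveal only $s-1$ transitions, or if the current state is counted in $N_x$, then Step 3 still has $\hat p\le2/m$ and $1/4\le\hat q\le1/2$, and only the constants change.
\end{remark}

\section{Proof of Theorem \ref{th:path}}\label{app:path}
Fix a sample path on which \eqref{eq:lln} holds for every arm.

\emph{1) The bound.}
Suppose that $T_1(n)\to\infty$. Fix $i\ne1$ and $u\in(\mu_i,\mu_1)$. By \eqref{eq:lln} and \eqref{eq:plug}, $U_1(t)>u$ for all large $t$. We may assume $T_i(n)\to\infty$, since otherwise arm $i$ contributes nothing to the limit. Let $t\le n$ be the last round in which arm $i$ is played, and let $s=T_i(t-1)=T_i(n)-1$. For large $n$ we have $U_i(t)\ge U_1(t)>u$.

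If the guard is active in round $t$, then $s<\sqrt{\log n}$. Otherwise $U_i(t)=G_k>u$ for some $k$. For large $n$, both $\hat p/(\hat p+\hat q)$ and $\hat\mu$ are below $u$. As $D(x\|y)$ increases when $y$ moves away from $x$, we get
\[
D\Big(\hat p\,\Big\|\,\frac{\hat qu}{1-u}\Big)\le\frac{\log f(n)}s,\qquad
D\Big(\hat q\,\Big\|\,\frac{\hat p(1-u)}{u}\Big)\le\frac{\log f(n)}s,\qquad\text{or}\qquad
D(\hat\mu\|u)\le\frac{\log f(n)}s,
\]
according as $k=0$, $1$ or $2$. By \eqref{eq:lln}, the three left sides converge in $(0,\infty]$ to $d_{i,0}(u)$, $d_{i,1}(u)$ and $d_{i,2}(u)$. Since $\log f(n)\sim\log n$,
\[
\limsup_n\frac{T_i(n)}{\log n}\le\frac1{\min_{k\in J}d_{i,k}(u)},
\]
where $J$ is any nonempty set containing all $k$ that arm $i$ uses infinitely often.

If arm $i$ is truly Markovian, the left side of \eqref{eq:test} tends to $|\sigma_i-1|>0$, so we may take $J=\{0,1\}$. If it is i.i.d., take $J=\{0,1,2\}$. Then $p_i=\mu_i$ and $q_i=1-\mu_i$, so $q_iu/(1-u)>u$ and $p_i(1-u)/u<1-u$. The minimum is therefore $d_{i,2}(u)$, and the outcome of the test is irrelevant. In both cases, letting $u\uparrow\mu_1$ gives $\limsup_nT_i(n)/\log n\le\gamma_i$. Now sum over $i$ with weights $\Delta_i$.

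\emph{2) The best arm is played infinitely often.}
Suppose that arm 1 is played only finitely often. Under the guard, its index is eventually infinite, so every later round goes to an arm of infinite index. But at most $K(\sqrt{\log n}+1)$ of the first $n$ rounds can do so, a contradiction.

Without the guard, the estimates of arm 1 are eventually constant and its radius tends to infinity. Then $G_2\to1$, while $G_0\to1/(1+\hat q)$ if its state is $0$, and $G_1\to1$ if its state is $1$. Hence $\liminf_tU_1(t)\ge1/2$. Some arm $j\ne1$ has $T_j(n)\ge n/K$ for infinitely many $n$. At its last play up to such an $n$, its radius is at most $\log f(n)/(n/K-1)\to0$. By Pinsker's inequality and \eqref{eq:lln}, its index at these plays tends to $\mu_j$. This index is at least that of arm 1, so $\mu_j\ge1/2$, contrary to the hypothesis.\qed

\section{Proof of Theorem \ref{th:mix}}\label{app:mix}
\emph{1) The best arm is rarely underestimated.}
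Consider arm 1. For each $M\in(0,1)^2$, the ratio $L_s(M)/L_s(M_1)$ is a nonnegative supermartingale starting at $1$. Indeed, in state $x$ its next factor has conditional mean $\sum_{y:M_1(x,y)>0}M(x,y)\le1$. Integrating over $M$ shows that $Q_s/L_s(M_1)$ is also such a supermartingale. By Ville's inequality, with probability at least $1-1/f(t)$,
\[
L_s(M_1)>Q_s/f(t)\qquad\text{for all }s .
\]
Take $s=T_1(t-1)$. For small $\delta>0$, the strict inequality persists at $M=((1-\delta)p_1,(1-2\delta)q_1)$. This matrix lies in $(0,1)^2$ and has $\mu(M)>\mu_1$. Hence
\begin{equation}\label{eq:s1}
\sum_{t>K}\Pb(U_1(t)\le\mu_1)\le\sum_{t\ge3}\frac1{t\log^2t}\le\frac1{\log2}<2 .
\end{equation}

\emph{2) Transition counts are rarely atypical.}
Fix $i\ne1$, and let $\nu_{xy}=\pi_i(x)M_i(x,y)$. Call a sample size $s\ge1$ \emph{typical} if the counts of arm $i$ after $s$ plays satisfy
\[
(1-\epsilon)s\nu_{xy}\le N_{xy}\le(1+\epsilon)s\nu_{xy}\qquad\text{for all }x,y .
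\]
When $\nu_{xy}=0$, this condition holds almost surely.

For $x\in\{0,1\}$, the process $Z^x=N_{x1}-M_i(x,1)N_x$ is a martingale in $s$. Given the past, each increment lies in an interval of length $1$. Put $z=\max_x|Z^x|$. From $N_{01}+N_{11}=N_1+X_s-X_0$ and $N_0=s-N_1$ we obtain
\[
Z^0+Z^1=\sigma_i(N_1-s\mu_i)+X_s-X_0 .
\]
So $|N_x-s\pi_i(x)|\le(2z+1)/\sigma_i$ for both $x$. Also $|N_{xy}-M_i(x,y)N_x|\le z$. As $\sigma_i\le2$, these give
\[
|N_{xy}-s\nu_{xy}|\le(4z+1)/\sigma_i .
\]
Let $\eta=\epsilon\sigma_iw_i$. We have $\eta\le1$, because $w_i\le\nu_{01}=\nu_{10}\le1/2$. If $s\ge2/\eta$ is not typical, then $4z+1>\eta s$, and so $z>\eta s/8$. By the Azuma--Hoeffding inequality,
\begin{equation}\label{eq:s2}
\sum_{s\ge1}\Pb(s\text{ is not typical})\le\frac2\eta+\sum_{s\ge1}4e^{-\eta^2s/32}\le\frac{130}{\eta^2}.
\end{equation}

\emph{3) A large typical sample excludes every better chain.}
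Let $h=-\sum_{x,y}\nu_{xy}\log M_i(x,y)$. This is an average of binary entropies, so $0\le h\le\log2<1$. For every $M\in(0,1)^2$,
\[
-\sum_{x,y}\nu_{xy}\log M(x,y)=h+I(M_i\|M).
\]
The coefficients $-\log M(x,y)$ and $-\log M_i(x,y)$ are nonnegative. So for typical $s$, and simultaneously for all such $M$,
\[
-\log L_s(M)\ge(1-\epsilon)s\big(h+I(M_i\|M)\big),\qquad -\log L_s(M_i)\le(1+\epsilon)sh .
\]
Now suppose that $K<t\le n$, that $s=T_i(t-1)$ is typical, and that $U_i(t)>\mu_1$. By \eqref{eq:index}, some $M\in(0,1)^2$ has $\mu(M)>\mu_1$ and $L_s(M)>Q_s/f(n)$. Using the last display and then \eqref{eq:laplace},
\[
s\big((1-\epsilon)I_i^*-2\epsilon\big)\le\log\frac{L_s(M_i)}{L_s(M)}\le\log f(n)+2\log(s+1).
\]
The inequality $\log y\le y-1$ at $y=\epsilon(s+1)$ gives $\log(s+1)\le\epsilon s+\log(1/\epsilon)$. Therefore
\begin{equation}\label{eq:s3}
s\le\tau_i:=\frac{\log(f(n)/\epsilon^2)}{(1-\epsilon)I_i^*-4\epsilon}.
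\end{equation}

\emph{Conclusion.}
If $A_t=i$ with $K<t\le n$, then $U_i(t)\ge U_1(t)$. So either $U_1(t)\le\mu_1$, or $s=T_i(t-1)$ is not typical, or $1\le s\le\tau_i$ by \eqref{eq:s3}. Different plays of arm $i$ have different values of $s$. Adding the initial play, we obtain from \eqref{eq:s1} and \eqref{eq:s2} that
\[
\E\,T_i(n)\le1+2+130/\eta^2+\tau_i .
\]
Proposition~\ref{pr:wald} now gives the finite-time bound. Letting $n\to\infty$ and then $\epsilon\downarrow0$ gives $\limsup_nR_n/\log n\le\sum_{i\ne1}\Delta_i/I_i^*$. In particular, the policy is uniformly good, and Proposition~\ref{pr:lb} supplies the matching lower bound.\qed

\section{Proof of Theorem \ref{th:compare}}\label{app:compare}
\emph{(i)} Take $M_1=(\frac14,\frac14)$ for a truly Markovian best arm, or $M_1=(\frac12,\frac12)$ for an i.i.d.\ one. In both cases $\mu_1=\frac12$. For $0<x<\frac12$, take $M_2=(x,q)$, with $q=\frac12$ for a truly Markovian arm or $q=1-x$ for an i.i.d.\ one. Then $\mu_2\le2x$. As $x\downarrow0$, each of
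\[
D_{2,0}=D(x\|q),\qquad D_{2,1}=D(q\|x),\qquad D_{2,2}=D(\mu_2\|\tfrac12)
\]
tends to $\log2$ or to $\infty$. So $c_2$ stays bounded in all four cases. On the other hand, taking $M=(x,b)$ with $b\uparrow x$ gives
\[
I_2^*\le\mu_2D(q\|x)\le2x\log\frac1{x(1-x)}\to0 .
\]
This proves the first assertion. For $K=2$, the four cases cover all instances. A policy satisfying \eqref{eq:claim} up to a fixed factor would therefore be uniformly good, and would contradict Proposition~\ref{pr:lb} for small $x$.

\emph{(ii)} Write $M=(\lambda u,\lambda(1-u))$, where $u=\mu(M)$ and $\lambda>0$. For an i.i.d.\ arm, $I(M_i\|M)$ equals
\[
g_u(\lambda)=(1-\mu_i)D(\mu_i\|\lambda u)+\mu_iD\big(1-\mu_i\,\|\,\lambda(1-u)\big).
\]
This function is convex in $\lambda$, with
\[
g_u(1)=D(\mu_i\|u),\qquad g_u'(1)=\frac{(u-\mu_i)^2}{u(1-u)}.
\]
Thus $g_{\mu_1}(\lambda)<D(\mu_i\|\mu_1)$ for some $\lambda<1$. By continuity, $g_u(\lambda)<D(\mu_i\|\mu_1)$ for $u$ slightly above $\mu_1$. This proves the upper bound.

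For the lower bound, let $u>\mu_1$. If $\lambda\ge1$, convexity gives $g_u(\lambda)\ge g_u(1)\ge D(\mu_i\|\mu_1)$. If $\lambda<1$, then $\lambda(1-u)<1-\mu_1<1-\mu_i$, so the second term of $g_u(\lambda)$ is at least $\mu_iD(1-\mu_i\|1-\mu_1)=\mu_iD(\mu_i\|\mu_1)$. The two consequences follow from Theorem~\ref{th:mix} and Proposition~\ref{pr:lb}.\qed

\end{document}
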